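# A Short Proof of Near-Optimal Differentially Private $k$-Core Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhulipala, Li, and Liu [DLL23] showed that all core numbers of an $n$-vertex graph can be released under $\varepsilon$-local edge differential privacy with multiplicative factor $1$ and additive error $O(\log(n)/\varepsilon)$. Their proof and its later simplifications rest on the sparse vector technique. We give an elementary proof that uses neither the sparse vector theorem nor any composition theorem. Each vertex draws one random number, its budget, and the graph is then peeled deterministically. The budget vectors that produce a given transcript form a box, and privacy can be read off from the probability of that box. Accuracy holds whenever all budgets lie between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$.

The algorithm needs $O(n)$ rounds, and it can be run centrally in $O(n+m)$ arithmetic operations on a graph with $m$ edges. It also recovers the guarantees of [DLL23] for densest subgraph and low out-degree ordering.

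## 1 Introduction

The core number of a vertex measures how well connected a subgraph containing that vertex can be. Without privacy, core numbers are computed by peeling [MB83]: delete the vertices whose degree is below a threshold, and raise the threshold when there are none. Peeling may inspect the degree of one vertex $\Omega(n)$ times, so a private version cannot afford to pay for each inspection.

Dhulipala, Li, and Liu [DLL23] overcame this by giving every vertex a copy of AboveThreshold, the basic step of the sparse vector technique [DNR+09, DR14]. A vertex perturbs its threshold once and perturbs its degree afresh in every round. The privacy proof conditions on all degree noise except the last draw at each vertex, takes the maximum of the earlier noisy queries, and shifts the two remaining families of variables inside a $2n$-dimensional integral. Later arguments [HSV24, LM26] treat the interaction between the $n$ copies more cleanly, but they still invoke this conditioning and shifting argument for a single copy.

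In this paper we remove that argument too. A vertex pays, in each round, an amount that is exponentially small in its current degree, and it leaves when its total payments exceed a random budget. It therefore leaves in a given round exactly when its budget lies in a given interval. One edge changes the endpoints of this interval by a factor of $e^{O(\varepsilon)}$. The same is true of the *length* of the interval, because the length is a single payment. This is why no fresh noise is needed.

### 1.1 Our Contributions

Throughout, $G=(V,E)$ is a simple undirected graph with a public vertex set, $n=|V|\ge 2$, and $m=|E|$. We write $d_S(v)$ for the number of neighbors of $v$ in $S\subseteq V$.

**Definition 1.1.** The *core number* $k(v)$ is the largest $k$ such that $v$ lies in an induced subgraph of minimum degree at least $k$. That is,
$$k(v)=\max_{S\ni v}\ \min_{u\in S}\ d_S(u). \tag{1}$$

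**Definition 1.2.** Estimates $\hat k(v)$ are *$(\phi,\zeta)$-approximate core numbers* if $k(v)-\zeta\le \hat k(v)\le \phi\, k(v)+\zeta$ for every $v\in V$.

Our contribution is a new proof of the main theorem of [DLL23], in the following explicit form.

**Theorem 1.3.** *For every $\varepsilon>0$ there is an $\varepsilon$-local edge differentially private algorithm, which is in particular $\varepsilon$-edge differentially private, with the following guarantee. For every graph and every $\gamma\in(0,1)$, with probability at least $1-\gamma$ it outputs $(1,\zeta)$-approximate core numbers, where*
$$\zeta=\frac4\varepsilon\ln\frac{4n^2}{\gamma}.$$

Taking $\gamma=n^{-c}$ for any constant $c\ge1$ gives error $O(\log(n)/\varepsilon)$ with high probability. For $c=2$ the error is at most $24\ln(n)/\varepsilon$; the corresponding constant in [DLL23] is $120$.

The proof consists of Theorem 3.1 (privacy), Theorem 3.2 (locality), and Theorem 4.1 (accuracy). It uses no outside result. The rest of the paper records by-products. Section 4.2 gives a linear-time implementation that avoids the factor $1+\eta$ lost by the fast implementation in [DLL23], and Section 5 treats densest subgraph and low out-degree ordering.

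### 1.2 Related Work

Private core decomposition was first studied by Dhulipala et al. [DLR+22], who obtained multiplicative factor $2+\eta$ with polylogarithmic additive error. Theorem 1.3 is due, up to constants, to [DLL23]; see also the subsequent paper [DHL+25]. Henzinger, Sricharan, and Zhu [HSZ24] obtain factor $1$ from continual counting, with a somewhat larger additive error.

We know of two simplifications of the privacy analysis. Henzinger, Safavi, and Vadhan [HSV24, Section 9] combine the privacy of the sparse vector technique with their concurrent parallel composition theorem. Liu and Meng [LM26, Lemma 3.1] analyze a similar peeling procedure by fixing a transcript, factoring its probability over the vertices, and applying the AboveThreshold analysis to each factor. We factor over the vertices in the same way. In our proof, however, each factor is just the probability that one random variable lies in an interval.

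Peeling with weights exponential in the degree appears in the $(\varepsilon,\delta)$-private densest subgraph algorithm of Nguyen and Vullikanti [NV21], which builds on Gupta et al. [GLM+10]. Fan and Zou [FZ26] use one noise variable per vertex, in a different way, for densest subgraph in the central model. The combinatorial part of our accuracy proof is the classical correctness argument for peeling, as it is in [DLL23].

**Gumbel Noise.** AboveThreshold has also been studied with Gumbel noise [CNN23, Dur23]. Durfee [Dur23, Lemma 3.3] computes the law of its stopping time from the distribution of the top two among independent Gumbel variables. His formula is the same as a single factor of our equation (3). Our algorithm thus has the same output distribution as a peeling algorithm built on Gumbel AboveThreshold, and we do not claim that stopping law as new. What we add is its realization by one budget and a running sum. The formula then takes one subtraction, and the accuracy proof has no per-round noise to control.

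## 2 Differential Privacy Background

We need only the definitions.

**Definition 2.1** ([DMNS06]). Two graphs on $V$ are *edge-neighboring* if one is obtained from the other by adding an edge. An algorithm $\mathcal M$ is *$\varepsilon$-edge differentially private* if
$$\Pr[\mathcal M(G)\in Y]\le e^{\varepsilon}\Pr[\mathcal M(G')\in Y]$$
for all edge-neighboring $G,G'$ and all sets $Y$ of outputs.

When there are countably many outputs, it suffices to check the inequality for single outputs and sum. By taking preimages, any function of a private output is private as well; this is called *post-processing*.

### 2.1 Local Edge Differential Privacy

In the local model each vertex holds its own adjacency list, and the curator is not trusted.

**Definition 2.2** ([DLR+22, DLL23]). An *$\varepsilon'$-local randomizer* for $v$ is an $\varepsilon'$-edge differentially private algorithm whose input is the adjacency list of $v$. A *protocol* proceeds in rounds. In each round the curator, using only the transcript so far, either stops or selects some vertices together with local randomizers and privacy parameters for them. The selected vertices publish the outputs of their randomizers. The *transcript* records all selections and outputs. The protocol is *$\varepsilon$-local edge differentially private* if its whole transcript is $\varepsilon$-edge differentially private.

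## 3 Peeling with Random Budgets

Let $b=e^{\varepsilon/4}$. Each vertex $v$ independently draws a *budget* $R_v>0$ with
$$\Pr[R_v\ge x]=\frac1{1+x}\qquad(x\ge0).$$
For example, $R_v=1/U_v-1$ with $U_v$ uniform on $(0,1)$. Algorithm 1 uses no other randomness. It maintains a public set $S$ of *active* vertices and a public *price* $p$.

> **Algorithm 1: Budget Peeling**
>
> **Input:** Graph $G=(V,E)$, privacy parameter $\varepsilon>0$.
> **Output:** An estimate $\hat k(v)$ for each $v\in V$.
>
> Draw the budgets and set $S\leftarrow V$, $p\leftarrow1$. While $S\neq\emptyset$, perform the following round.
>
> 1. Each $v\in S$ pays $p\cdot b^{-d_S(v)}$.
> 2. Each $v\in S$ whose total payments now exceed $R_v$ leaves $S$ and receives the estimate $\hat k(v)=\log_b p$.
> 3. If no vertex left, call the round *quiet* and set $p\leftarrow np$.

Every round removes a vertex or multiplies the price by $n$. Since the budgets are finite, the algorithm halts. Its *history* is the sequence $\pi=(S_1,\dots,S_T)$ of active sets at the start of each round. The history determines the price $p_t$ of every round $t$, and hence the output.

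**Theorem 3.1.** *The history of Algorithm 1 is $\varepsilon$-edge differentially private.*

*Proof.* Fix any sequence $\pi$ of sets $V=S_1\supseteq\dots\supseteq S_T\ne\emptyset$, with its prices $p_t$, and put $S_{T+1}=\emptyset$. Let $t(v)$ be the last index $t$ with $v\in S_t$, and define
$$x_v=\sum_{t<t(v)}p_t\,b^{-d_{S_t}(v)},\qquad y_v=p_{t(v)}\,b^{-d_{S_{t(v)}}(v)}.$$
These are the amounts that $v$ would pay along $\pi$ before its last round and in its last round. They depend only on $\pi$ and the adjacency list of $v$. The history equals $\pi$ if and only if
$$x_v\le R_v<x_v+y_v\qquad\text{for all }v\in V. \tag{2}$$
Necessity is the rule in Step 2. For sufficiency, assume (2) and suppose that the run has produced $S_1,\dots,S_t$. After round $t$, a vertex $v\in S_t$ has paid at most $x_v$ if $t<t(v)$, and exactly $x_v+y_v$ if $t=t(v)$. So the next active set is $S_{t+1}$, and induction applies.

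Since the budgets are independent,
$$\Pr[\text{history}=\pi]=\prod_{v\in V}\left(\frac1{1+x_v}-\frac1{1+x_v+y_v}\right)=\prod_{v\in V}\frac{y_v}{(1+x_v)(1+x_v+y_v)}. \tag{3}$$

Now add an edge to $G$, keeping $\pi$ fixed. Only the factors of its two endpoints change. At an endpoint $v$, each payment is multiplied by $1$ or $1/b$. Hence each of $y_v$, $1+x_v$, and $1+x_v+y_v$ is multiplied by a number in $[1/b,1]$, and the factor of $v$ is multiplied by a number in $[b^{-1},b^2]$. The product (3) is therefore multiplied by a number in $[b^{-2},b^4]\subseteq[e^{-\varepsilon},e^{\varepsilon}]$. ∎

### 3.1 Local Privacy Guarantees

Algorithm 1 is already distributed: a vertex keeps its budget secret and announces in each round whether it leaves. Read literally, Definition 2.2 gives a vertex no secret memory between rounds, so we check that none is needed.

**Theorem 3.2.** *There is an $\varepsilon$-local edge differentially private protocol whose history and output have the same distribution as those of Algorithm 1.*

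*Proof.* In each round, every active vertex computes its current payment $y$ and the sum $x$ of its earlier payments from its adjacency list and the public history. Using fresh coins, it announces "leave" with probability $\frac{y}{1+x+y}$ and "stay" with probability $\frac{1+x}{1+x+y}$. (This is the rule of weighted reservoir sampling [Cha82].) The curator updates $S$, $p$, and the estimates as before.

Adding a neighbor multiplies each numerator and denominator by a number in $[1/b,1]$, so this is an $(\varepsilon/4)$-local randomizer. Along a fixed history $\pi$, the probabilities that $v$ stays telescope to $\frac1{1+x_v}$, and $v$ then leaves with probability $\frac{y_v}{1+x_v+y_v}$. Thus $\pi$ again has probability (3). The transcript is a function of the history, so it is private by Theorem 3.1. ∎

## 4 Differentially Private $k$-Core Decomposition

We finish the proof of Theorem 1.3 in Section 4.1 and discuss efficiency in Section 4.2.

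### 4.1 Accuracy of the Algorithm

Let $M=2n/\gamma$, so that the error in Theorem 1.3 is $\zeta=\log_b(2nM)$. Call the budgets *typical* if they all lie in $[1/M,M]$.

**Theorem 4.1.** *The budgets are typical with probability at least $1-\gamma$. When they are, $|\hat k(v)-k(v)|\le\zeta$ for every $v\in V$.*

*Proof.* The events $R_v<1/M$ and $R_v>M$ each have probability $1/(1+M)$, so the first claim is a union bound. Assume that the budgets are typical. We make two observations.

**(i)** *If $u$ leaves in a round that starts with active set $S$, then $d_S(u)\le\hat k(u)+\zeta$.*

Let $p=b^{\hat k(u)}$ be the price of that round. The prices of all rounds up to and including it sum to at most $2np$, because at most $n$ rounds are not quiet and the quiet ones contribute at most $p/n+p/n^2+\dots\le p$. In all these rounds $u$ had at least $d_S(u)$ active neighbors. Since its payments exceeded its budget, $1/M\le 2np\,b^{-d_S(u)}$. Taking logarithms gives (i).

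**(ii)** *For every $v$, the set $H=\{u:\hat k(u)\ge\hat k(v)\}$ induces a subgraph of minimum degree at least $\hat k(v)-\zeta$.*

This is trivial if $\hat k(v)=0$. Otherwise, $H$ is the active set of the quiet round that raised the price to $p=b^{\hat k(v)}$. Every $u\in H$ paid $(p/n)\,b^{-d_H(u)}$ in that round and stayed, so $(p/n)\,b^{-d_H(u)}\le M$. Taking logarithms gives (ii).

Now fix $v$. By (ii) and (1), $k(v)\ge\hat k(v)-\zeta$. For the other direction, let $K\ni v$ attain the maximum in (1), and let $u$ be a vertex of $K$ that leaves earliest. The active set $S$ at the start of that round contains $K$, and prices never decrease. By (i),
$$k(v)\le d_K(u)\le d_S(u)\le\hat k(u)+\zeta\le\hat k(v)+\zeta. \qquad ∎$$

Theorems 3.1, 3.2, and 4.1 together prove Theorem 1.3.

### 4.2 Efficient Implementation of the Algorithm

Following [DLL23, Section 4.3], we schedule the departure of each vertex in advance and revise the schedule only when necessary. We count an arithmetic operation on reals (including floor, $\exp$, and $\log$) or a uniform sample as one step.

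**Theorem 4.2.** *Let $\gamma=n^{-c}$ for a constant $c\ge1$. The guarantees of Theorem 1.3 for this $\gamma$ can be achieved in $O(n)$ rounds. In the central model they can be achieved by an algorithm that takes $O(n+m)$ steps with probability at least $1-\gamma$.*

*Proof.* We may assume that $\varepsilon\le\varepsilon_0:=9\ln(4n^2/\gamma)$. Indeed, $\zeta=4/9$ at $\varepsilon_0$, so for larger $\varepsilon$ we can run with $\varepsilon_0$ and round the estimates to obtain the exact core numbers. Hence $\log_n b=O(1)$.

For typical budgets, Theorem 4.1 bounds the number of quiet rounds in which $v$ is active by
$$\log_n b^{\hat k(v)}\le k(v)\log_n b+\log_n(2nM)\le C\,(1+d_V(v)), \tag{4}$$
where $C$ is an integer depending only on $c$. The run then has at most $(C+1)n$ rounds. We always stop after that many rounds and give any remaining vertex the estimate $0$. This is post-processing, and it changes nothing for typical budgets.

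For the central implementation, store for each active vertex its degree, its current payment $y$, the round $r$ from which that payment applies, and its unspent budget $B$ at the start of round $r$. Unless its payment changes, the vertex leaves in round $r+\lfloor B/y\rfloor$. Keep it in a doubly linked list for that round, or in an overflow list if that round is past the cutoff. A round is executed by removing the vertices in its list.

The record of a vertex can be updated in $O(1)$ steps, and an update is needed only after a neighbor leaves or after a quiet round. There are at most $m$ updates of the first kind. For typical budgets, summing (4) over $v$ shows that there are $O(n+m)$ of the second kind. ∎

## 5 Related Problems

The two applications in [DLL23] follow from observations (i) and (ii). Both outputs below are functions of the history, so both are $\varepsilon$-local edge differentially private. Let $k_{\max}=\max_v k(v)$ be the degeneracy of $G$.

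### 5.1 Differentially Private Densest Subgraph

The *density* of a nonempty vertex set is the number of edges it induces divided by its size. Let $D^*$ be the maximum density.

**Theorem 5.1.** *With probability at least $1-\gamma$, the set of vertices with the largest estimate has density at least $D^*/2-\zeta$.*

*Proof.* For typical budgets the largest estimate is at least $k_{\max}-\zeta$. By (ii), the set has minimum induced degree at least $k_{\max}-2\zeta$, and so density at least $k_{\max}/2-\zeta$. Finally, $D^*\le k_{\max}$, since by (1) any vertex set can be emptied by repeatedly deleting a vertex of induced degree at most $k_{\max}$. ∎

### 5.2 Differentially Private Low Out-Degree Ordering

Order the vertices by the round in which they leave, breaking ties by a fixed public order. Orient each edge toward its later endpoint.

**Theorem 5.2.** *With probability at least $1-\gamma$, every vertex $v$ has out-degree at most $k(v)+2\zeta\le k_{\max}+2\zeta$.*

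*Proof.* All out-neighbors of $v$ lie in the active set $S$ at the start of the round in which $v$ leaves. For typical budgets, (i) and Theorem 4.1 give $d_S(v)\le\hat k(v)+\zeta\le k(v)+2\zeta$. ∎

## References

[Cha82] M. T. Chao. A general purpose unequal probability sampling plan. *Biometrika* 69(3), 1982.

[CNN23] A. Chaturvedi, H. L. Nguyen, and T. Nguyen. Streaming submodular maximization with differential privacy. *ICML*, 2023.

[DHL+25] L. Dhulipala, M. Henzinger, G. Z. Li, Q. C. Liu, A. R. Sricharan, and L. Zhu. Near-optimal differentially private graph algorithms via the Multidimensional AboveThreshold Mechanism. *ESA*, LIPIcs 351, article 91, 2025.

[DLL23] L. Dhulipala, G. Z. Li, and Q. C. Liu. Near-optimal differentially private $k$-core decomposition. arXiv:2312.07706.

[DLR+22] L. Dhulipala, Q. C. Liu, S. Raskhodnikova, J. Shi, J. Shun, and S. Yu. Differential privacy from locally adjustable graph algorithms: $k$-core decomposition, low out-degree ordering, and densest subgraphs. *FOCS*, 2022.

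[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[DNR+09] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan. On the complexity of differentially private data release: efficient algorithms and hardness results. *STOC*, 2009.

[DR14] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9(3–4), 2014.

[Dur23] D. Durfee. Unbounded differentially private quantile and maximum estimation. arXiv:2305.01177.

[FZ26] C. Fan and Z. Zou. The hardness of private release via witness recovery. arXiv:2612.44335.

[GLM+10] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.

[HSV24] M. Henzinger, R. Safavi, and S. Vadhan. Concurrent composition for differentially private continual mechanisms. arXiv:2411.03299.

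[HSZ24] M. Henzinger, A. R. Sricharan, and L. Zhu. Tighter bounds for local differentially private core decomposition and densest subgraph. arXiv:2402.18020.

[LM26] C. Liu and B. Meng. Tight bounds for differentially private cut release. arXiv:2611.19538.

[MB83] D. W. Matula and L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *Journal of the ACM* 30(3), 1983.

[NV21] D. Nguyen and A. Vullikanti. Differentially private densest subgraph detection. *ICML*, 2021.
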